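# AN ENTROPY CRITERION FOR SETWISE UNBIASED ESTIMATION OF A PROBABILITY DENSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* A density estimate is setwise unbiased if its integral over each Borel set is an unbiased estimate of the probability of that set. We allow negative values and arbitrary randomized sequential sampling. For classes of densities closed under majorization within unit intervals, we prove that such an estimate exists if and only if every member has finite local entropy. No smoothness is needed, and Rychlik's randomized kernel estimates, with suitable parameters, work for all these classes at once. No setwise unbiased estimate exists for all bounded continuous densities on the line. For weakly compact classes we identify the minimax absolute error and show that data-dependent stopping does not reduce it. For entropy balls on the unit interval we compute it explicitly.

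*Mathematics Subject Classification*: Primary 62G07; Secondary 62L12, 60G42.

*Key words and phrases*: probability density function, unbiased estimate, sequential estimate, entropy, martingale transform, minimax risk.

**1. Introduction and notation.** A sample of fixed size does not permit unbiased estimation of a density in the usual nonparametric models. Rosenblatt [16] showed this by integrating a hypothetical estimate over sets, which would give an absolutely continuous unbiased estimate of the distribution. Seheult and Quesenberry [18] developed the connection between these two problems, and Bickel and Lehmann [1] studied unbiased estimation in general convex families. Rychlik [17] removed the obstacle by randomizing the sample size and the bandwidth. His estimate is unbiased at the points where the density satisfies a Dini-type condition. The same randomized telescoping is now a standard Monte Carlo tool (see McLeish [13] and Rhee and Glynn [15], and, for estimates with restricted range, Jacob and Thiery [8] and Koskela et al. [10]).

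The construction in [17] leaves open how large a class of densities can be estimated without bias. That paper also ends with the question of whether a stopping rule using the observations would reduce the error. We study both questions for unbiasedness on all Borel sets, allowing every sequential procedure. The deciding property turns out to be entropy, and smoothness is neither necessary nor a substitute for it. We know of no earlier criterion of this kind.

Let $X_n$, $n\ge1$, be independent real observations with density $f$, and let $U$ be an independent uniform variable used for randomization. Write $\|\cdot\|$ for the norm of $L^1=L^1(\mathbb R)$, $|B|$ for Lebesgue measure, and $g[B]=\int_Bg$. A *sequential estimate* consists of a stopping time $\tau$ for the filtration $\sigma(U,X_1,\dots,X_n)$, $n\ge0$, and a random element $\hat f$ of $L^1$ which on $\{\tau=n\}$ is a Borel function of $U,X_1,\dots,X_n$. It is *setwise unbiased* at $f$ if $P_f(\tau<\infty)=1$ and

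$$E_f|\hat f[B]|<\infty,\qquad E_f\hat f[B]=f[B]\quad\text{for every Borel set }B.\tag{1}$$

From now on "unbiased" means (1), unless we say "pointwise". As in [17], $\hat f$ may take negative values.

We call the intervals $I_j=[j,j+1)$, $j\in\mathbb Z$, *cells*. With $\mu_j=f[I_j]$, the *local entropy* of $f$ is

$$H(f)=\sum_jH_j(f),\qquad H_j(f)=\int_{I_j}f\ln\frac f{\mu_j}\in[0,\infty],\tag{2}$$

where $H_j(f)=0$ if $\mu_j=0$. For densities on $[0,1)$ this is $\int f\ln f$.

Let $\Omega(f)$ be the set of densities $g$ majorized by $f$ in every cell, that is,

$$\int_{I_j}\Phi(g)\le\int_{I_j}\Phi(f)\quad\text{for all }j\text{ and all continuous convex }\Phi:[0,\infty)\to\mathbb R.\tag{3}$$

It contains every density obtained from $f$ by rearranging or averaging within cells. A class $\mathcal F$ is *hereditary* if $\Omega(f)\subset\mathcal F$ for all $f\in\mathcal F$. Examples are the class of all densities, the bounded densities, and the densities in an $L^p$ or Orlicz space.

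We recall the estimate of [17]. Let $K$ be a symmetric square integrable density on $[-1,1]$, nonincreasing on the positive half-line. Take bandwidths $a_n\downarrow0$, $n\ge0$, and put $K_n(x)=K(x/a_n)/a_n$. Take positive integers $k_n$ and a variable $N$, independent of the observations, with $P(N=n)=p_n>0$, $n\ge1$. Then

$$\hat f_N(x)=\frac1{k_N}\sum_{i=1}^{k_N}\Big(K_0+\frac{K_N-K_{N-1}}{p_N}\Big)(x-X_i).\tag{4}$$

The usual analysis of (4) asks that the successive bias corrections be absolutely summable. Condition (1) asks only for unconditional summability in $L^1$, which singular integral theory provides without smoothness. In the other direction, we show that the truncated expectations of *any* unbiased sequential estimate must reproduce the martingales contained in the class. These two arguments give Propositions 1 and 2 of Section 2. The main result is Proposition 3. Propositions 4 and 5 concern the minimax error. Section 3 contains the proofs.

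Several analytic ideas are borrowed. The role of $L\log L$ for positive functions goes back to Stein [19] and Gundy [7]. Our lower bound adapts to nonlinear sequential statistics the reproducibility of the Haar system (Lindenstrauss and Pełczyński [11]). The quantity (6) below is modelled on the trees and games of Odell and Schlumprecht [14] and the unconditional tree property used by Johnson and Zheng [9]. The explicit risk is found by Burkholder's method [2], which Choi [3] applied to multipliers in $[0,1]$.

**2. Results and discussion**

PROPOSITION 1. *Suppose that*

$$\sup_n\frac{a_n}{a_{n-1}}<1,\qquad\sum_{n=1}^\infty k_n^{-1/2}<\infty.\tag{5}$$

*Then the estimate* (4) *is unbiased at every density $f$ with $H(f)<\infty$.*

PROPOSITION 2. *If $H(f)=\infty$, then no sequential estimate is unbiased on all of $\Omega(f)$.*

Together they give the criterion.

PROPOSITION 3. *A hereditary class $\mathcal F$ admits an unbiased sequential estimate if and only if $H(f)<\infty$ for every $f\in\mathcal F$. In that case every estimate* (4) *satisfying* (5) *is unbiased on $\mathcal F$.*

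No uniform bound on the entropy is assumed, and the estimate does not depend on the class. One may take $a_n=2^{-n}$ and $k_n=n^3$, and choose the $p_n$ so that $Ek_N$ is arbitrarily close to 1. The negative half allows even an infinite expected sample size.

For bandwidths as in (5), condition (7) of [17] implies our condition on $k_n$. With those parameters one estimate has both property (1) and the pointwise unbiasedness proved in [17]. Averages of independent copies are unbiased and strongly consistent for each $f[B]$.

The criterion determines how high the peaks and how heavy the tails may be.

COROLLARY 1. *Let $\Phi,w:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi$ convex and $\Phi(0)=0$. The class of all densities satisfying*

$$\int\Phi(f(x))\,dx<\infty,\qquad\int w(|x|)f(x)\,dx<\infty$$

*admits an unbiased sequential estimate if and only if*

$$\liminf_{t\to\infty}\frac{\Phi(t)}{t\ln t}>0\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{w(t)}{\ln t}>0.$$

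Thus one estimate is unbiased for all measurable densities that have a logarithmic moment and belong to some $L^p$, $p>1$. Continuity does not replace the condition on the tails, so the setwise form of Rosenblatt's theorem survives sequential sampling.

COROLLARY 2. *No sequential estimate is unbiased for all continuous densities on $\mathbb R$ bounded by* 1.

One might wish to add to (1) the requirement $E_f\|\hat f\|<\infty$. It holds automatically for nonnegative unbiased estimates, and by Fubini's theorem it yields pointwise unbiasedness almost everywhere. We check in Section 3 that it cannot be met even for the class of densities on $[0,1)$ bounded by 2.

We turn to the size of the error, and to classes that need not be hereditary. Put

$$R(\hat f,f)=\sup_BE_f|\hat f[B]-f[B]|,\qquad R(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}R(\hat f,f).$$

The infimum is over all sequential estimates unbiased on $\mathcal F$, with no restriction on the sample size, and $\inf\emptyset=\infty$.

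Weak convergence will always mean weak convergence in $L^1$. Call $V\subset\mathcal F$ *open* if every sequence in $\mathcal F$ converging weakly to an element of $V$ eventually lies in $V$. A *strategy* assigns to each finite sequence $f_0,\dots,f_k$ in $\mathcal F$ an open set $V(f_0,\dots,f_k)$ containing $f_k$. A sequence $f_0,\dots,f_m$ is *admissible* for the strategy if $f_k\in V(f_0,\dots,f_{k-1})$ for $1\le k\le m$. Define

$$\gamma(\mathcal F)=\inf\ \sup\Big\|\sum_{k=1}^mv_k(f_k-f_{k-1})\Big\|.\tag{6}$$

The infimum is over strategies, and the supremum is over admissible sequences of all lengths and all $v_k\in\{0,1\}$. This quantity depends only on the geometry of $\mathcal F$.

PROPOSITION 4. *If $\mathcal F$ is weakly compact, then $R(\mathcal F)=\gamma(\mathcal F)$. This value is unchanged if the sample size is required to be chosen independently of the observations. If $\mathcal F$ is also convex, then it admits an unbiased sequential estimate if and only if $\gamma(\mathcal F)<\infty$.*

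For setwise minimax error on weakly compact classes, the closing question of [17] therefore has a negative answer.

For $h>0$ let $\mathcal E_h$ be the class of densities on $[0,1)$ with $\int f\ln f\le h$. Define

$$W(z)=\begin{cases}ze^{-z},&0\le z\le2,\\ e^{-2}(4-z),&2\le z\le4.\end{cases}\tag{7}$$

For $0<s<1$ let $s^*$ be the unique point of $(1,4)$ with $W(s^*)=W(s)$.

PROPOSITION 5. *For every $h>0$,*

$$R(\mathcal E_h)=2\min_{0<s<1}\frac{h+s-1-\ln s}{s^*-s}.\tag{8}$$

*In particular, $R(\mathcal E_h)=\frac12(h+\ln h)+O(1)$ as $h\to\infty$. The value* (8) *is approached by randomized histograms with arbitrarily small expected sample size.*

So entropy also measures the cost of unbiasedness, and no amount of sampling lowers the worst-case error on $\mathcal E_h$ below (8). This is an exact instance of the conflict between bias and accuracy studied by Doss and Sethuraman [4] and Liu and Brown [12].

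The existence criterion and formula (8) involve only the measure structure of the sample space. By measure isomorphism, the criterion holds in $\mathbb R^d$ with unit cubes as cells. Both results hold for densities with respect to any nonatomic probability measure on a standard Borel space, regarded as a single cell. Then $H$ is the Kullback–Leibler divergence from that measure.

**3. Proofs.** We use the Gibbs formula: for a bounded measurable $\varphi$ on an interval of unit length,

$$\sup_g\Big(\int g\varphi-\int g\ln g\Big)=\ln\int e^\varphi,\tag{9}$$

where $g$ runs over the densities on that interval.

**Proof of Proposition 1.** Fix $B$ and put $\varphi_n=(K_n-K_{n-1})*1_B$. On $\{N=n\}$, the variable $\hat f_N[B]$ is the mean of $K_0*1_B+\varphi_n/p_n$ over $k_n$ observations. Since $|\varphi_n|\le1$, the Schwarz inequality gives

$$E_f|\hat f_N[B]|\le1+\sum_nk_n^{-1/2}+\sum_n\Big|\int f\varphi_n\Big|.\tag{10}$$

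If the last series converges, then conditioning on $N$ and telescoping give

$$E_f\hat f_N[B]=\lim_n(K_n*f)[B]=f[B].$$

It therefore suffices to bound $\int f\cdot(\kappa*1_B)$ uniformly over the kernels

$$\kappa=\sum_{n=1}^m\varepsilon_n(K_n-K_{n-1}),\qquad m\ge1,\quad\varepsilon_n=\pm1.$$

The constants below depend only on $K$ and the bandwidths.

Symmetry and monotonicity of $K$ imply

$$\|K(\cdot-y)-K\|=2\int_{|x|\le|y|/2}K(x)\,dx\le2\|K\|_2|y|^{1/2}.\tag{11}$$

Let $\phi$ be the characteristic function of $K$. Taking $y=\pi/\xi$ in (11) gives $|\phi(\xi)|\le C|\xi|^{-1/2}$. Also $|\phi(\xi)-1|\le|\xi|$. Hence, with $\chi=1_{[-1,1]}$,

$$|\phi(\xi)-\chi(\xi)|\le C\min\{|\xi|,|\xi|^{-1/2}\}.$$

The sequence $\chi(a_n\xi)$ is monotone, and the $a_n$ decrease at least geometrically. Therefore

$$\sum_n|\phi(a_n\xi)-\phi(a_{n-1}\xi)|\le1+2\sum_{n\ge0}|(\phi-\chi)(a_n\xi)|\le C.$$

So the Fourier transforms of the kernels $\kappa$ are uniformly bounded.

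If $a_n\le|y|$, then $K_n(x)$ and $K_n(x-y)$ both vanish for $|x|>2|y|$. Thus (11) also gives

$$\int_{|x|>2|y|}|\kappa(x-y)-\kappa(x)|\,dx\le C\sum_{a_n>|y|}(|y|/a_n)^{1/2}\le C.$$

A convolution operator satisfying these two bounds is bounded on $L^2$. It also maps bounded functions of compact support into BMO, with norm controlled by those bounds and the supremum of the function [6, Chapters 5 and 6].

On $I_j$ the function $\kappa*1_B$ is unchanged if $B$ is replaced by $B\cap[j-a_0,j+1+a_0]$. The $L^2$ bound then controls its mean over $I_j$. The John–Nirenberg inequality [6, Chapter 6] supplies $\alpha>0$ and $C$, independent of $j$, $B$ and $\kappa$, with

$$\int_{I_j}\exp(\alpha\,\kappa*1_B)\le C.$$

Applying (9) to $f/\mu_j$ in each cell of positive mass and summing, we obtain

$$\alpha\int f\cdot(\kappa*1_B)\le H(f)+\ln C.$$

This bounds the last series in (10). ∎

The negative results rest on four lemmas. Given a sequential estimate, put $C_0=\emptyset$ and $C_n=\{\tau\le n,\ \|\hat f\|\le n\}$ for $n\ge1$. For every density $f$ define

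$$A_n(f)=E_f(\hat f\,1_{C_n}),\qquad D_n(f)=A_n(f)-A_{n-1}(f),\qquad\rho(f)=\sup_{J\text{ finite}}\Big\|\sum_{n\in J}D_n(f)\Big\|.$$

The expectations are Bochner integrals of bounded functions.

LEMMA 1. (a) *If densities $g_i$ converge weakly to $g$, then $A_n(g_i)\to A_n(g)$ in norm and $P_{g_i}(C_n)\to P_g(C_n)$ for every $n$.*

(b) *If the estimate is unbiased at $f$, then $\|A_n(f)-f\|\to0$ and $\rho(f)<\infty$.*

*Proof.* The classical facts about $L^1$ used here can be found in [5, Chapters III and IV].

(a) Integrating out $U$, we write $A_n(g)=\int\Psi\,g^{\otimes n}$, where $\Psi:\mathbb R^n\to L^1$ is measurable and $\|\Psi\|\le n$. Fix $\delta>0$. A weakly convergent sequence is uniformly integrable and tight. Hence there is $l$ such that $\int(g_i-l1_{[-l,l]})_+\le\delta$ for all $i$, and likewise for $g$. Each of the product densities is then the sum of a nonnegative function bounded by $l^n1_{[-l,l]^n}$ and a nonnegative function of mass at most $n\delta$.

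Let $\Psi'$ be obtained by averaging $\Psi$ over small congruent subcubes of $[-l,l]^n$, and let it vanish elsewhere. If the subcubes are small enough, then $l^n\int_{[-l,l]^n}\|\Psi-\Psi'\|\le\delta$. Replacing $\Psi$ by $\Psi'$ thus changes each of our integrals by at most $(1+2n^2)\delta$ in norm.

Now $\int\Psi'g_i^{\otimes n}$ is a finite combination of fixed elements of $L^1$. Its coefficients are products of integrals of $g_i$ over intervals, so it converges in norm to $\int\Psi'g^{\otimes n}$. Let $\delta\to0$. The same argument applies to $P_g(C_n)$.

(b) For every $B$ we have $\sum_n|D_n(f)[B]|\le E_f|\hat f[B]|<\infty$. So every subseries of $\sum D_n(f)$ converges on every Borel set. By the theorems of Nikodym and Vitali–Hahn–Saks, it converges weakly in $L^1$. By the Orlicz–Pettis theorem, $\sum D_n(f)$ converges unconditionally in norm, and so $\rho(f)<\infty$. The sum is $f$, since $A_n(f)[B]\to f[B]$ by dominated convergence. ∎

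LEMMA 2. *If $\hat f$ is unbiased on $\mathcal F$, then*

$$\gamma(\mathcal F)\le\sup_{f\in\mathcal F}\rho(f),\qquad\gamma(\mathcal F)\le\sup_{f\in\mathcal F}R(\hat f,f).$$

*Proof.* Fix $\varepsilon>0$. We construct a strategy recursively, together with integers $n_0<n_1<\cdots$, where $n_k$ depends on $f_0,\dots,f_k$.

Given an admissible sequence $f_0,\dots,f_k$, use Lemma 1(b) to choose $n_k$, larger than its predecessors, with $\|A_{n_k}(f_k)-f_k\|<\varepsilon2^{-k}$. For $k=0$ require also $P_{f_0}(C_{n_0})>1-\varepsilon$. Let $V(f_0,\dots,f_k)$ consist of those $g\in\mathcal F$ for which

$$P_g(C_{n_0})>1-\varepsilon,\qquad\|A_{n_i}(g)-f_i\|<\varepsilon2^{-i}\quad(0\le i\le k).$$

This set is open by Lemma 1(a). It contains $f_k$ by admissibility and the choice of $n_k$. To inadmissible sequences assign $\mathcal F$.

Let $f_0,\dots,f_m$ be admissible and put $f=f_m$. Since $f\in V(f_0,\dots,f_m)$,

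$$\sum_{k=1}^m\big\|A_{n_k}(f)-A_{n_{k-1}}(f)-(f_k-f_{k-1})\big\|\le4\varepsilon.\tag{12}$$

For $S=\sum v_k(f_k-f_{k-1})$ this gives $\|S\|\le\rho(f)+4\varepsilon$, which proves the first inequality.

Next let $B=\{S>0\}$. As $\int S=0$, we have $S[B]=\|S\|/2$. Let $C$ be the union of the events $C_{n_k}\setminus C_{n_{k-1}}$ with $v_k=1$. Then $P_f(C)<\varepsilon$. The variable $T=\hat f[B]-f[B]$ has mean zero, so by (12),

$$E_f|T|=2E_fT_+\ge2E_f(T1_C)\ge2(S[B]-4\varepsilon-\varepsilon)=\|S\|-10\varepsilon.$$

This proves the second inequality. ∎

LEMMA 3. *Let $\mathcal F$ be convex, and bounded and complete in a norm dominating $\|\cdot\|$. If it admits an unbiased sequential estimate, then $\gamma(\mathcal F)<\infty$.*

*Proof.* By Lemma 1, $\rho$ is finite on $\mathcal F$ and is a supremum of norm continuous functions. By Baire's theorem it is bounded on a relative ball around some $g_0\in\mathcal F$. For small $\eta>0$ this ball contains $\mathcal F'=(1-\eta)g_0+\eta\mathcal F$. So $\gamma(\mathcal F')<\infty$ by Lemma 2.

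The affine bijection from $\mathcal F$ to $\mathcal F'$ preserves weak convergence in both directions and multiplies differences by $\eta$. Hence $\gamma(\mathcal F')=\eta\gamma(\mathcal F)$. ∎

LEMMA 4. *Let $\pi_0$ be the partition into cells. For $1\le k\le m$, let $\pi_k$ arise from $\pi_{k-1}$ by splitting finitely many atoms into finitely many sets of positive measure. Let $M_k$ be obtained by averaging a density $f$ over the atoms of $\pi_k$. If $\Omega(f)\subset\mathcal F$, then for all $v_k\in\{0,1\}$,*

$$\gamma(\mathcal F)\ge\Big\|\sum_{k=1}^mv_k(M_k-M_{k-1})\Big\|.$$

*Proof.* Fix a strategy. We construct partitions $\pi'_k$, with $\pi'_0=\pi_0$, whose atoms correspond to those of $\pi_k$ with measures and inclusions preserved. Let $f_k$ take on each atom of $\pi'_k$ the value of $M_k$ on its counterpart. Then $f_k\in\Omega(f)$ by Jensen's inequality, and

$$\Big\|\sum v_k(f_k-f_{k-1})\Big\|=\Big\|\sum v_k(M_k-M_{k-1})\Big\|.$$

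It remains to make the sequence admissible.

Suppose $\pi'_{k-1}$ is given, and let $A$ be an atom that has to be split. The function $t_A(x)=|A\cap(-\infty,x]|/|A|$ is uniformly distributed under normalized Lebesgue measure on $A$. Divide $[0,1)$ into intervals in the required proportions. For a positive integer $i$, split $A$ according to the interval containing the fractional part of $i\,t_A(x)$.

Do this for all the atoms concerned. The resulting differences $f_k-f_{k-1}$ are bounded uniformly in $i$ and supported in a fixed bounded set. Their integrals over every half-line tend to zero as $i\to\infty$. Hence $f_k\to f_{k-1}$ weakly, and $f_k\in V(f_0,\dots,f_{k-1})$ for large $i$. ∎

We shall also use the following identity. If $Y_k$ is the average of $1_B$ over the atoms of $\pi_k$, then self-adjointness of averaging gives

$$\int_B\sum_kv_k(M_k-M_{k-1})=\int f\sum_kv_k(Y_k-Y_{k-1}).\tag{13}$$

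**Proof of Proposition 2.** The set $\Omega(f)$ is convex. It is closed in $L^1$ by Fatou's lemma, applied in (3) after subtracting an affine minorant of $\Phi$. By Lemma 3 it suffices to prove $\gamma(\Omega(f))=\infty$. Rearrangement within cells changes neither $\Omega(f)$ nor $H(f)$, so we may assume that $f$ is nonincreasing in each cell.

Consider a cell with $\mu_j>0$, and translate it to $[0,1)$. Put $J_k=[0,2^{-k})$. At step $k$ split $J_{k-1}$ into $J_k$ and $J_{k-1}\setminus J_k$. Let $B$ be the union of the sets $J_{k-1}\setminus J_k$ with $k$ odd. On $J_k$, the average $Y_k$ equals $2/3$ for even $k$ and $1/3$ for odd $k$. Therefore

$$G_n:=\sum_{i=1}^n(Y_{2i}-Y_{2i-1})=\frac13\sum_{i=1}^n\big(1_{J_{2i}}-1_{J_{2i-1}\setminus J_{2i}}\big)\ge\frac13\Big(\sum_{i=1}^n1_{J_{2i}}-1\Big).$$

We have $\sum_{i\ge1}1_{J_{2i}}(t)\ge\ln(1/t)/\ln4-1$. Monotonicity gives $f(t)/\mu_j\le1/t$. By monotone convergence,

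$$\liminf_n\int_0^1fG_n\ge\frac13\Big(\frac{H_j(f)}{\ln4}-2\mu_j\Big).$$

Carry out this construction simultaneously in the cells with $|j|\le l$, taking $v_k=1$ exactly for even $k$. Lemma 4 and (13) give

$$\gamma(\Omega(f))\ge\frac1{3\ln4}\sum_{|j|\le l}H_j(f)-\frac23.$$

Let $l\to\infty$. ∎

**Proof of Proposition 3.** Sufficiency is Proposition 1. Necessity follows from Proposition 2, since $\Omega(f)\subset\mathcal F$ for every $f\in\mathcal F$. ∎

**Proof of Corollary 1.** Comparing $(\mu_j)$ with the probabilities proportional to $(1+|j|)^{-2}$, we get

$$H(f)\le\int f\ln_+f+\sum_j\mu_j\ln\frac1{\mu_j}\le\int f\ln_+f+C+2\sum_j\mu_j\ln(1+|j|).$$

If both lower limits are positive, this is finite throughout the class, and Proposition 1 applies.

Suppose the first lower limit is zero. Choose $t_i$, $i\ge1$, with $\ln t_i\ge2^i$ and $\Phi(t_i)\le2^{-i}t_i\ln t_i$. Let $f=t_i$ on disjoint subintervals of $I_0$ of lengths $1/(t_i\ln t_i)$, and spread the remaining mass uniformly over $I_1$. Then $\int\Phi(f)<\infty$. Each subinterval contributes at least 1 to $H(f)$, so $H(f)=\infty$. All members of $\Omega(f)$ are supported in $[0,2]$ and belong to the class. Proposition 2 applies.

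Suppose the second lower limit is zero. Choose integers $n_i$ with $n_{i+1}\ge2n_i$, $\ln n_i\ge2^i$ and $w(2n_i)\le2^{-i}\ln n_i$. In each cell $I_j$ with $n_i\le j<2n_i$, let $f$ be the indicator of a subinterval of length $1/(n_i\ln n_i)$. Spread the remaining mass uniformly over $I_0$. Each block of cells contributes at least 1 to $H(f)$. Every $g\in\Omega(f)$ has the same cell masses as $f$ and satisfies $g\le1$. Hence

$$\int\Phi(g)\le\Phi(1),\qquad\int w(|x|)g(x)\,dx\le w(1)+\sum_i2^{-i}.$$

Proposition 2 applies again. ∎

**Proof of Corollary 2.** This class $\mathcal C$ is convex, and it is bounded and complete in the norm $\|\cdot\|+\|\cdot\|_\infty$. By Lemma 3 it suffices to show $\gamma(\mathcal C)=\infty$.

Let $m=2n$. For a density $F$ on $[0,1)^m$, let $F_k$ be its integral over the last $m-k$ variables, and put $G=\sum_{k\text{ even}}(F_k-F_{k-1})$, where $2\le k\le m$. First take $F=2^m1_{[0,1/2)^m}$. The set where the first coordinate not below $1/2$ has index $2i$ has measure $4^{-i}$, and on it $G\le-4^i/3$. So $\int|G|\ge n/3$.

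Replacing $F$ by a Fejér mean, we may assume that it is a nonnegative 1-periodic trigonometric polynomial with integral 1 and that $\int|G|>n/4$. Choose a real trigonometric polynomial $\psi$ with $|\psi|\le1$ and $\int G\psi>n/4$.

Take an integer $l\ge\max F$ and put $u(x)=(l-|x|)_+/l^2$. Then $u\le1/l$ and $\sum_ju(x+j)=1$. For positive integers $i_1,\dots,i_m$ define

$$f_0=u,\qquad f_k(x)=u(x)F_k(i_1x,\dots,i_kx).$$

If each $i_k$ is large enough relative to its predecessors, no nonconstant monomial of $F$ or $G\psi$ becomes constant under this substitution. Then $f_k\in\mathcal C$, and

$$\Big\|\sum_{k\text{ even}}(f_k-f_{k-1})\Big\|\ge\int u(x)(G\psi)(i_1x,\dots,i_mx)\,dx=\int G\psi>\frac n4.$$

Every monomial of $F_k-F_{k-1}$ has a nonzero $k$th frequency. By the Riemann–Lebesgue lemma, $f_k\to f_{k-1}$ weakly as $i_k\to\infty$. So the sequence can be made admissible for any strategy, and $\gamma(\mathcal C)\ge n/4$ for every $n$. ∎

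**Proof that $E_f\|\hat f\|<\infty$ cannot be added to (1).** Suppose both hold for all densities on $[0,1)$ bounded by 2. Then $\rho_1(f)=\sum_n\|D_n(f)\|$ is finite and lower semicontinuous on this class. By (12), $\sum_k\|f_k-f_{k-1}\|\le\rho_1(f_m)+4\varepsilon$.

The proofs of Lemmas 3 and 4 now apply with $\rho_1$ in place of $\rho$, and with this sum in place of the norm in (6). They bound $\sum_k\|M_k-M_{k-1}\|$ uniformly over finite, finitely valued martingales in $[0,2]$ starting at 1. But for the symmetric random walk with steps $\pm1/n$, stopped at 0 or 2, the expected duration is $n^2$. The sum therefore tends to $n$ as the time horizon grows, a contradiction. ∎

In the last two proofs we use the identity

$$\Big|\sum_k\delta_k\Big|+\sum_k|\delta_k|=2\max\Big\{\sum_k(\delta_k)_+,\ \sum_k(-\delta_k)_+\Big\},\tag{14}$$

valid for absolutely summable real sequences.

**Proof of Proposition 4.** Lemma 2 gives $R(\mathcal F)\ge\gamma(\mathcal F)$. Lemma 3 gives the necessity in the last assertion. Suppose now that a strategy $V$ keeps the supremum in (6) at most $c<\infty$. For each $\varepsilon>0$ we construct an unbiased estimate with an independent sample size and risk at most $c+4\varepsilon$.

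Let $d(f,g)$ be the uniform distance between the distribution functions of $f$ and $g$. Pointwise convergence of distribution functions to a continuous one is uniform. Hence the identity from $\mathcal F$ with the weak topology to $(\mathcal F,d)$ is continuous, and by compactness it is a homeomorphism.

We construct finite sets $T_k$ of admissible sequences $t=(f_0,\dots,f_k)$ and continuous functions $w_t:\mathcal F\to[0,1]$ with

$$\operatorname{supp}w_t\subset V(t)\cap\{g:d(g,f_k)<2^{-k}\}.$$

Start from the empty sequence with $w_\emptyset=1$. Given $t\in T_{k-1}$ and $g\in\operatorname{supp}w_t$, the sequence $(t,g)$ is admissible. The open sets $V(t,g)\cap\{d(\cdot,g)<2^{-k}\}$ cover the compact set $\operatorname{supp}w_t$. Choose a finite subcover and a subordinate partition of unity on that set. Multiply its members by $w_t$ and extend them by zero. This defines the extensions $t'\in T_k$ of $t$ and their weights, with $\sum_{t'}w_{t'}=w_t$.

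For fixed $f\in\mathcal F$, the numbers $w_t(f)$ are the finite-dimensional probabilities of a random sequence $Z_0,Z_1,\dots$ of densities. Almost surely this sequence is admissible and converges weakly to $f$.

Fix $B$ and put $\delta_k=(Z_k-Z_{k-1})[B]$. Every finite sum $\sum v_k(Z_k-Z_{k-1})$ has integral zero and norm at most $c$. So the positive and the negative parts of the $\delta_k$ each sum to at most $c/2$. Also $\sum\delta_k=(f-Z_0)[B]$. Put $q_k(f)=EZ_k$. Taking expectations in (14), we get

$$|(q_0(f)-f)[B]|+\sum_{k\ge1}|(q_k(f)-q_{k-1}(f))[B]|\le c.\tag{15}$$

By bounded convergence, $q_k(f)[B]\to f[B]$.

Each $q_k$ is a finite mixture of fixed densities with continuous weights. It is therefore uniformly continuous from $(\mathcal F,d)$ to $L^1$. Evaluate it at a point of a fine finite $d$-net of $\mathcal F$ that is nearest to the empirical distribution function. The Glivenko–Cantelli theorem holds uniformly in the distribution. So this gives a statistic $\hat q_k$, based on a fixed number of observations, with

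$$\sup_{f\in\mathcal F}E_f\|\hat q_k-q_k(f)\|\le\varepsilon2^{-k}.$$

With $N$ as in (4), put $\hat f=\hat q_0+(\hat q_N-\hat q_{N-1})/p_N$. Its sample size depends on $N$ only. By (15), $E_f|\hat f[B]-f[B]|\le c+4\varepsilon$. Telescoping gives $E_f\hat f[B]=\lim_kE_f\hat q_k[B]=f[B]$. ∎

**Proof of Proposition 5.** We work on $[0,1)$. Let $\mathcal G$ be the set of functions

$$G=\sum_{k=1}^mv_k(Y_k-Y_{k-1}).$$

Here the $Y_k$ are the averages of an indicator along successively finer finite partitions, beginning with the trivial one, and the $v_k$ are predictable with values in $\{0,1\}$. The same set is obtained with constant $v_k$: at each step, first split the atoms where $v_k=1$ and then the others. For $h\ge0$ put

$$\beta(h)=\sup\Big\{\int fG:\ H(f)\le h,\ G\in\mathcal G\Big\}.$$

*Step 1: $R(\mathcal E_h)=2\beta(h)$.* The class $\mathcal E_h$ is hereditary. The integral of a function of mean zero over any set is at most half its norm. So (13) and Lemmas 2 and 4 give $R(\mathcal E_h)\ge2\beta(h)$.

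For the converse assume $\beta(h)<\infty$. Let $N$ now take the values $0,1,\dots$ with positive probabilities $p_n$. If $N=0$, take no observations and set $\hat f=1$. If $N=n\ge1$, take $k_n$ observations and set $\hat f=1+\Delta_n/p_n$. Here $\Delta_n$ is their dyadic histogram with bin width $2^{-n}$ minus the one with bin width $2^{1-n}$.

For $B\subset[0,1)$ let $Y_n$ be the dyadic averages of $1_B$. Then $\Delta_n[B]$ is the sample mean of $Y_n-Y_{n-1}$, with expectation $\delta_n=\int f(Y_n-Y_{n-1})$. Apply the definition of $\beta$ to $B$ and to its complement. The positive and the negative parts of the $\delta_n$ each sum to at most $\beta(h)$. By martingale convergence, $\sum\delta_n=f[B]-|B|$. Hence (14) gives

$$E_f|\hat f[B]-f[B]|\le2\beta(h)+\sum_nk_n^{-1/2},$$

and the estimate is unbiased. We can first make $\sum k_n^{-1/2}$ arbitrarily small, and then the expected sample size $\sum_{n\ge1}p_nk_n$.

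*Step 2: for $0<s<1$ and $\lambda=s^*-s$,*

$$\sup_{G\in\mathcal G}\int e^{\lambda G}=\frac{W(1)}{W(s)}=\frac{e^{s-1}}s.\tag{16}$$

Differentiating (7) shows that $W(z)$ and $e^zW(z)$ are continuously differentiable and concave on $[0,4]$. Put $Z_k=s+\lambda Y_k\in[s,s^*]$, and let $G_k$ be the partial sums of $G$. Then $e^{\lambda G_k}W(Z_k)$ is a supermartingale. Where $v_k=0$, this follows from concavity of $W$. Where $v_k=1$, the quantity $\lambda G_k-Z_k$ does not change, and it follows from concavity of $e^zW(z)$. Since $W(s)\le W\le W(1)$ on $[s,s^*]$, the upper bound in (16) follows.

For the lower bound we construct martingales $Z$ that start at 1 and end in $\{s,s^*\}$. Each is realized on $[0,1)$ by interval partitions. Every move has two destinations, so the martingale property determines its probabilities.

If $s^*\le2$, make one move to $\{s,s^*\}$ with $v=1$. At both destinations $e^z=z/W(s)$. So $Ee^{\lambda G}=e^{-1}/W(s)$, as required.

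If $s^*>2$, put $a=2-s$ and $b=s^*-2=2-se^a$. Both lie in $(0,2)$. First move from 1 to $\{s,2\}$ with $v=1$. Then, for a small $\delta>0$, repeat the following round whenever the process is at 2:

- move from 2 to $\{s,2+\delta\}$ with $v=1$;
- from $2+\delta$, move to $\{2,s^*\}$ with $v=0$.

The points $s$ and $s^*$ are absorbing. After a large number of rounds, finish by a move to $\{s,s^*\}$ with $v=0$.

Weight each path by its probability times the exponential of the increment of $\lambda G$. In one round, the weights of return to 2 and of absorption are, respectively,

$$q_\delta=\frac{ae^\delta}{a+\delta}\Big(1-\frac\delta b\Big)=1-\delta\Big(\frac1a+\frac1b-1\Big)+O(\delta^2),$$

$$r_\delta=\frac{\delta e^{-a}}{a+\delta}+\frac{ae^\delta}{a+\delta}\cdot\frac\delta b=\delta\Big(\frac{e^{-a}}a+\frac1b\Big)+O(\delta^2).$$

As the number of rounds grows, the total weight of the absorbed paths starting at 2 tends to $r_\delta/(1-q_\delta)$. As $\delta\to0$, this tends to

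$$\frac{be^{-a}+a}{a+b-ab}=\frac{2(e^{-a}+1-s)}{se^a(e^{-a}+1-s)}=\frac{2e^{s-2}}s.$$

The first move goes to $s$ with probability $1/a$ and to 2 with probability $(1-s)/a$. So the supremum in (16) is at least

$$\frac{e^{s-1}}a+\frac{1-s}a\cdot e\cdot\frac{2e^{s-2}}s=\frac{e^{s-1}}s.$$

This proves (16).

*Step 3: evaluation of $\beta$.* The function $\beta$ is nonnegative and nondecreasing. It is also concave. Indeed, given two pairs $(f,G)$, compress them horizontally onto $[0,\theta)$ and $[\theta,1)$, and let a first step with $v=0$ separate the two intervals. Both the entropy and $\int fG$ are then averaged with weights $\theta$ and $1-\theta$.

As $s$ runs through $(0,1)$, the number $\lambda=s^*-s$ runs through $(0,4)$. By (9) and (16),

$$\sup_{h\ge0}(\lambda\beta(h)-h)=s-1-\ln s.\tag{17}$$

Thus $\beta$ is finite, and $2\beta(h)$ is at most the right side of (8).

The left side of (17) is nondecreasing in $\lambda$, and the right side tends to infinity as $\lambda\uparrow4$. So the left side is infinite for $\lambda\ge4$, and $\beta$ is unbounded. At each $h>0$, therefore, $\beta$ has a supporting line with a slope $1/\lambda\in(0,\infty)$. For this $\lambda$ the supremum on the left of (17) is attained at $h$. In particular it is finite, so $\lambda<4$. Together with Step 1, this proves (8).

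Finally, $s^*-s=4-s-se^{2-s}$ for small $s$. Taking $s=1/h$ gives $R(\mathcal E_h)\le\frac12(h+\ln h)+O(1)$. For every $s$ we have $1/(s^*-s)\ge(1+s/4)/4$. Hence

$$R(\mathcal E_h)\ge\frac12\inf_{0<s<1}\Big(h+\frac{hs}4-1-\ln s\Big)\ge\frac12\Big(h+\ln\frac h4\Big).\qquad∎$$
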